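# A Short Proof of the Shared-Threshold Theorem for Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel classifiers are often evaluated by a ratio of two affine functions of the averaged confusion matrix. Koyejo, Natarajan, Ravikumar and Dhillon showed that such a metric is maximized by comparing the conditional probability of each label with one common threshold. We give a proof of a few lines. The regret multiplied by the denominator of the metric, and a weighted distance to the threshold rule, differ by a constant. Both have infimum zero, so they are equal. This single identity shows that the threshold rule is optimal and identifies every other optimal classifier. It holds for any data distribution, does not presuppose a maximizer, and allows denominators that vanish, as for precision.

## 1 Introduction

Metrics such as the micro-averaged $F$-measure and Jaccard index are not averages of losses on individual predictions. It is therefore not obvious that they can be optimized one instance and one label at a time. The main result of Koyejo et al. [9, Theorem 2] is that they can: for any linear-fractional metric, the Bayes optimal classifier thresholds the marginals $\mathbb P(Y_m=1\mid X=x)$ at an explicit level shared by all labels. Their proof differentiates the utility, applies a first-order condition, and passes from local to global optimality. It is written for finite domains and refers to [8] for the general case.

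We prove the theorem on an arbitrary domain by comparing the infima of two affine functions. The argument uses only linearity of expectation and the definition of a supremum. Section 2 fixes the setting, Section 3 states the result, and Appendix A contains the proofs, which rely on no cited result.

### 1.1 Related Work

The shortest earlier proofs known to us use the device of Dinkelbach [6], which replaces a ratio $A/B$ with optimal value $\mathcal U^*$ by the affine function $\mathcal U^*B-A$. Parambath et al. [13] applied it to the $F$-measure. Kotłowski and Dembczyński [7] extended their analysis to linear-fractional metrics, including micro-averages, and removed the density assumption. They take a maximizer as given, and require a monotone metric whose denominator is bounded away from zero.

Closest to our proof is that of Narasimhan et al. [12, Proposition 8], for multiclass metrics with positive denominator. They show that the linearized problem has value zero, using the convexity and continuity of a parametric value function. They then invoke the optimal cost-sensitive rule and transfer its optimality back to the ratio. Mohri and Zhong [11] prove the zero-value property, and the equivalence of the two problems, for multilabel hypothesis classes with denominator bounded away from zero. Bao and Sugiyama [1, Proposition 14] describe the set of binary optimal classifiers.

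A second approach first constructs the threshold as the solution of a fixed-point equation, and then computes the regret of an arbitrary classifier. Chzhen [2] does this for the $F$-measure, building on Zhao et al. [14]. Della Vecchia [3] treats binary linear-fractional metrics, under a density assumption and inequalities among the coefficients; see also Gaucher et al. [5]. Our identity (6) is a general form of the regret formulas in [2, Lemma 1] and [3, Lemma 2], whose prototype is the classical formula for the 0-1 loss [4, Theorem 2.2].

Thus the linearization, its zero value and the shape of the identity are all known. Our contribution is the shortcut between them: matching two infima gives the identity at once. This removes the fixed-point equation and the subtraction of fractions from the second approach. It also replaces the stages of the first (attainment or a value function, the cost-sensitive problem, and a transfer in each direction) by one equality. The latter saving is the smaller one, since linearization is already brief if a maximizer and a positive denominator are granted. We need neither assumption.

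## 2 A Framework for Linear-Fractional Multilabel Metrics

Let $(X,Y)$ have an arbitrary distribution $\mathbb P$ on $\mathcal X\times\{0,1\}^M$, and let $\eta_m(x)=\mathbb P(Y_m=1\mid X=x)$. A classifier is a measurable map $\mathbf f:\mathcal X\to\{0,1\}^M$. We write $[\![\cdot]\!]$ for an indicator. For bounded measurable $\mathbf h:\mathcal X\to\mathbb R^M$, put

$$\langle \mathbf h\rangle=\frac1M\sum_{m=1}^M \mathrm E\,[h_m(X)].$$

Operations inside the brackets are coordinatewise.

With $\pi=\langle\boldsymbol\eta\rangle$ and $\gamma=\langle\mathbf f\rangle$, conditioning on $X$ gives the label-averaged population confusion matrix:[^1]

$$\mathrm{TP}=\langle\boldsymbol\eta\mathbf f\rangle,\quad \mathrm{FP}=\gamma-\mathrm{TP},\quad \mathrm{FN}=\pi-\mathrm{TP},\quad \mathrm{TN}=1-\pi-\gamma+\mathrm{TP}.\tag{1}$$

A linear-fractional metric has the form

$$\Psi=\frac{a_0+a_{11}\mathrm{TP}+a_{10}\mathrm{FP}+a_{01}\mathrm{FN}+a_{00}\mathrm{TN}}{b_0+b_{11}\mathrm{TP}+b_{10}\mathrm{FP}+b_{01}\mathrm{FN}+b_{00}\mathrm{TN}}.\tag{2}$$

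As in [9], it is nonnegative on $[0,1]^4$ wherever its denominator is nonzero. Substituting (1) into (2) gives the micro-averaged utility $\mathcal U(\mathbf f)=A(\mathbf f)/B(\mathbf f)$, where

$$A(\mathbf f)=c_0+\langle(c_1\boldsymbol\eta+c_2)\mathbf f\rangle,\qquad B(\mathbf f)=d_0+\langle(d_1\boldsymbol\eta+d_2)\mathbf f\rangle.\tag{3}$$

Here

$$c_0=a_0+a_{01}\pi+a_{00}(1-\pi),\quad c_1=a_{11}-a_{10}-a_{01}+a_{00},\quad c_2=a_{10}-a_{00},$$

and $d_0,d_1,d_2$ are formed from the $b$'s in the same way. The instance-averaged population utility of [9] takes expectations before applying $\Psi$, so it is this same function $\mathcal U$.

We read $a/0$ as $\pm\infty$ according to the sign of $a$, and leave $0/0$ undefined. Let

$$\mathcal U^*=\sup\{\mathcal U(\mathbf f):\mathcal U(\mathbf f)\text{ is defined}\}.\tag{4}$$

A classifier is *Bayes optimal* if it attains this supremum. Throughout, $\mathcal U^*$ is finite, as it must be for the threshold formula of [9] to have a meaning.

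## 3 Characterizing the Bayes Optimal Classifiers by One Identity

We first fix the sign of the denominator. The following observation serves only to show that no case of the original theorem is lost in doing so.

**Proposition 1.** *If the denominator in (2) takes both signs on $[0,1]^4$, then the numerator is a constant multiple of it.*

If that multiple is $k$, then $\mathcal U^*=k$ and $c_1=d_1\mathcal U^*$, a case in which [9] asserts nothing. For every other metric we may, and do, write the fraction so that $B\ge0$. The theorem of [9] is then contained in the following statement.

**Theorem 2.** *Suppose that $\lambda=c_1-d_1\mathcal U^*$ is nonzero, and set*

$$\delta^*=\frac{d_2\,\mathcal U^*-c_2}{c_1-d_1\,\mathcal U^*}.\tag{5}$$

*Define $\mathbf f^*$ as follows, for $m=1,\dots,M$:*

1. *If $c_1>d_1\mathcal U^*$, let $f_m^*(x)=[\![\eta_m(x)>\delta^*]\!]$.*
2. *If $c_1<d_1\mathcal U^*$, let $f_m^*(x)=[\![\eta_m(x)<\delta^*]\!]$.*

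*Then every classifier $\mathbf f$ satisfies*

$$\mathcal U^*B(\mathbf f)-A(\mathbf f)=|\lambda|\,\big\langle\,|\boldsymbol\eta-\delta^*|\;|\mathbf f-\mathbf f^*|\,\big\rangle.\tag{6}$$

*Consequently, $\mathbf f^*$ is Bayes optimal whenever its utility is defined. A classifier $\mathbf f$ is Bayes optimal if and only if $B(\mathbf f)>0$ and, for every $m$, $f_m(X)=f^*_m(X)$ almost surely on $\{\eta_m(X)\ne\delta^*\}$.*

Appendix A.2 gives the proof. The threshold (5) is chosen so that the two sides of (6) have the same linear part in $\mathbf f$. Their constant terms must then agree, because both sides have infimum zero. The threshold is shared because the coefficients in (3) do not depend on the label.

**Examples.** For averaged accuracy, $\delta^*=1/2$. For $F_\beta$, $\delta^*=\mathcal U^*/(1+\beta^2)$, which recovers the rule of Lipton et al. [10] at $\beta=1$. For Jaccard, $\delta^*=\mathcal U^*/(1+\mathcal U^*)$. When $\pi>0$, all three denominators are positive for every classifier, so $\mathbf f^*$ is optimal.

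**Remark 1.** *The proviso that $\mathcal U(\mathbf f^*)$ be defined is not stated in [9], but it is needed. For precision, $A=\langle\boldsymbol\eta\mathbf f\rangle$, $B=\langle\mathbf f\rangle$ and $\delta^*=\mathcal U^*$. Taking $\mathbf f=\mathbf 0$ in (6) shows that $\mathbf f^*=\mathbf 0$ almost surely, so its precision is $0/0$. Theorem 2 still gives the complete answer: the optimal classifiers are those with $\langle\mathbf f\rangle>0$ that, almost surely, predict label $m$ only where $\eta_m=\mathcal U^*$. If no $\eta_m(X)$ has an atom, there are none.*

**Remark 2.** *Whenever an optimal classifier exists, either $\mathbf f^*$ or its version with a non-strict inequality is optimal. Indeed, predicting $1$ on ties of total mass $t$ changes $B$ by $(d_1\delta^*+d_2)t$. So if some choice on the ties gives $B>0$, one of the two extreme choices does too.*

## 4 Conclusions and Future Work

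We have derived the shared-threshold theorem from the fact that two functions with a constant difference and the same finite infimum coincide. Optimality, uniqueness up to ties, and the exact regret are all read from the resulting identity. The argument depends on the affine form of (3). It would be interesting to find a comparably short treatment of decision-theoretic utilities, where the expectation is taken outside the ratio.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write (2) as $p/q$, with $p$ and $q$ affine on $\mathbb R^4$. Since $q$ takes both signs on the cube, the hyperplane $H=\{q=0\}$ meets its interior. Each point of this intersection is a limit of points of the cube with $q>0$, where $p\ge0$, and of points with $q<0$, where $p\le0$. So $p$ vanishes on a nonempty relatively open subset of $H$, hence on all of $H$. It is therefore a multiple of $q$. ∎

### A.2 Proof of Theorem 2

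Put

$$\mathbf s=\lambda(\boldsymbol\eta-\delta^*)=(c_1\boldsymbol\eta+c_2)-\mathcal U^*(d_1\boldsymbol\eta+d_2).$$

In both cases $f_m^*=[\![s_m>0]\!]$, so $|s_m|\,|f_m-f_m^*|=s_m(f_m^*-f_m)$. The left and right sides of (6) are therefore

$$L(\mathbf f)=\mathcal U^*d_0-c_0-\langle\mathbf s\mathbf f\rangle,\qquad R(\mathbf f)=\langle\mathbf s\mathbf f^*\rangle-\langle\mathbf s\mathbf f\rangle,$$

which differ by a constant. Both have infimum zero:

- $R\ge0$ and $R(\mathbf f^*)=0$.
- Where $B>0$, we have $L=B\cdot(\mathcal U^*-\mathcal U)$, which has infimum zero by (4) because $B$ is bounded. Where $B=0$, we have $L=-A\ge0$ because $\mathcal U^*<\infty$.

Hence the constant is zero, which proves (6).

Now $\mathbf f$ is optimal exactly when $B(\mathbf f)>0$ and $L(\mathbf f)=0$, while $R(\mathbf f)=0$ exactly when $\mathbf f$ agrees with $\mathbf f^*$ almost surely off the ties. Finally, $L(\mathbf f^*)=0$ says that $\mathcal U(\mathbf f^*)$ is either $\mathcal U^*$ or $0/0$. ∎

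## Appendix B: Necessity of the Conventions

The statement in [9] leaves two conventions implicit, and fails without either. Both examples have $M=1$.

**Sign of the denominator.** Write accuracy as $-(\mathrm{TP}+\mathrm{TN})/(-1)$. Then $c_1=-2$, $d_1=0$ and $\delta^*=1/2$. Case 2 would select $[\![\eta<1/2]\!]$, which minimizes accuracy. The fraction must therefore be written with $B\ge0$.

**Division by zero.** Take $\Psi=\mathrm{TP}/\mathrm{FP}$ on three equally likely points with $\eta=1,\tfrac12,\tfrac12$. Suppose that a positive number over zero were discarded, instead of being valued at $+\infty$. The maximum would then be $3$, attained by predicting $1$ on the first point and exactly one other. But (5) would give $\delta^*=3/4$, so every maximizer would violate the threshold rule.

[^1]: The display preceding equation (10) of [9] omits the factor $1/M$ from $\pi$ and $\gamma$, and prints $\mathrm{FN}=\gamma-\mathrm{TP}$. We use the expressions implied by its equation (5), which yield its stated constants $c_i$ and $d_i$.
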